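\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\underline{u}}
\newcommand{\Qa}{Q_{\mathrm{acc}}}

\begin{document}

\title{Pointwise decay rates of finite-rank input-output maps and stable state-linear realizations with resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An input-output family of finite Hankel-rank is known to have an exponentially stable state-linear realization iff it decays uniformly over all inputs. We drop the uniformity. Suppose the Hankel-rank is $n$ and every output trajectory is $O(\phi(t))$ for a fixed $\phi\to0$, with a constant depending on the trajectory. We show that all trajectories then decay at one exponential rate, and that this happens iff a single exponentially stable system reproduces them with at most $2^{n-1}-1$ resets of its state. This number is optimal, and $\phi$ cannot be omitted. If outputs are known only on a regular language, or on the support of another finite-rank map, both the uniform and the pointwise characterization remain true, the latter with some finite bound on the resets. Without such constraints and with bounded initial states, no resets are needed when the system matrices are invertible, or polynomial on a bounded convex input set.
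\end{abstract}

\section{Introduction}
This paper studies what individual output trajectories reveal about the stability of a state-linear system (SLS)
\begin{equation}\label{eq:sls}
x(t+1)=A_{u(t)}x(t),\quad x(0)\in B,\quad y(t)=Cx(t).
\end{equation}
Here $x(t)\in\R^n$, $y(t)\in\R^{n_y}$, the input $u(t)$ ranges over an arbitrary nonempty set $\U$, and $B=\{B_j\}_{j\in J}$ lists the initial states.

Petreczky, Ortega, Rossmannek and Dar\'oczy \cite{PORD} proved that an input-output family of finite Hankel-rank has a \emph{globally uniformly exponentially stable (GUES)} realization exactly when it decays uniformly, and that such decay is exponential. Their hypothesis is a bound $\|y(t)\|\le K\phi(t)$, $\phi\to0$, with one constant $K$ for all inputs. Their proof uses both that $K$ is uniform and that the bound covers all input words.

Our \emph{first contribution} removes both requirements, still for finite Hankel-rank. If $K$ may depend on the input sequence, a GUES realization need not exist. We prove that the outputs nevertheless share an exponential rate. Moreover, they are generated by one GUES system whose state is reset at most $2^{n-1}-1$ times along any input, where $n$ is the Hankel-rank, and this bound is attained. We also treat outputs known only on a set of words $\{w\mid G(w)\neq0\}$, where $G$ has finite Hankel-rank. All regular languages are of this form. On such a set, uniform decay is equivalent to GUES realizability. Pointwise decay at some rate $\phi$ is equivalent to GUES realizability with boundedly many resets.

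There are two reasons to want this. First, an experiment follows one input, and gives no reason to expect the same transient constant for other inputs. By our result, a finite-rank family either has a common exponential rate or has trajectories that violate any prescribed rate. Second, switching is often restricted, for instance by dwell times. A model fitted to admissible inputs may be unstable on the others, and our result says when it can be replaced by one that is stable under arbitrary switching.

Our \emph{second contribution} concerns minimal realizations, for unconstrained inputs and bounded initial states. Suppose the matrices $A_u$ are invertible, or polynomial in $u$ on a bounded convex set. Then a pointwise rate makes every minimal realization GUES, and an exponential rate is inherited without loss. We apply this to state-affine systems (SAS) and to affine linear parameter-varying systems (LPV-SSA) scheduled on a simplex. For linear switched systems (LSS) the common rate persists, but minimal realizations may fail to be GUES.

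\textbf{Related work.}
The closest result is the main theorem of \cite{PORD}. Worst-case growth of a finite-rank map was related to the joint spectral radius in \cite{Coons}. For the full state and finitely many matrices, convergence to zero along every input implies GUES \cite{DL,BW}. A statement of this kind for finite-dimensional continuous SASs with compact input set and left-infinite inputs is in \cite{DOPR}. For outputs in forward time the implication is false (Examples \ref{ex:counter} and \ref{ex:slow}). Arbitrarily slow convergence of the state of continuous-time switched systems is studied in \cite{JN}, and state stability under constrained switching in \cite{Dai,PEDJ}.

Our proofs borrow three tools: the linear hull of Bell and Smertnig \cite{BS}, the pairing of a forward and a backward automaton as in Sch\"utzenberger's bimachines \cite{Sch}, and the classical gliding hump argument. Estimate \eqref{eq:key} extends the reachability-observability estimate of \cite{PORD}.

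\section{Preliminaries}
We follow the notation of \cite{PORD}. The finite words over $\U$ form the set $\U^*$, the empty word is $\epsilon$, and $|w|$ and $w[s]$ are the length and the $s$th letter of $w$. For an infinite sequence $\uu\in\U^\infty$ and $t\ge0$, the prefix of length $t$ is $\uu_{1:t}$. We put $A_w=A_{w[|w|]}\cdots A_{w[1]}$ and $A_\epsilon=I$, so that $A_{vw}=A_wA_v$. Unless specified otherwise, vectors carry the Euclidean norm and linear maps the operator norm. The indicator function of a set $R$ is $1_R$.

\subsection{Realization theory of state-linear systems}
Let $\Psi=\{H_j:\U^*\to\R^{n_y}\}_{j\in J}$ be a family of response maps. A single map is regarded as a family with one member. The shift of $H$ by $v\in\U^*$ is $v\circ H:w\mapsto H(vw)$. The \emph{Hankel-rank} of $\Psi$ is the dimension of the span of all $v\circ H_j$. The SLS \eqref{eq:sls} \emph{realizes $\Psi$ on} $L\subseteq\U^*$ if $H_j(w)=CA_wB_j$ for all $j\in J$, $w\in L$. Here and below, ``on $L$'' is omitted when $L=\U^*$.

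\begin{Theorem}[\cite{Son}]
An SLS realization of $\Psi$ exists iff the Hankel-rank $n$ is finite. In that case the minimal realizations have dimension $n$, their states $A_wB_j$ span $\R^n$, and they satisfy $\bigcap_w\ker CA_w=\{0\}$.
\end{Theorem}

A pair $(\{A_u\},C)$ is \emph{GUES with rate} $\beta\in(0,1)$ if $\|A_w\|\le K\beta^{|w|}$ for some $K$ and all $w$. An SLS is GUES if its pair is GUES and $B$ is bounded. Put
\begin{equation}\label{eq:h}
h(t)=\sup\{\|H_j(w)\|\mid j\in J,\ w\in L,\ |w|\ge t\},
\end{equation}
with $\sup\emptyset=0$. The family $\Psi$ is \emph{uniformly decaying (UD) on $L$} if $h(0)<\infty$ and $h(t)\to0$. It is \emph{uniformly exponentially decaying (UED) on $L$ with rate} $\beta\in(0,1)$ if $h(t)\le K\beta^t$ for some $K$ and all $t$.

\begin{Theorem}[\cite{PORD}]\label{th:old}
Let $\Psi$ have finite Hankel-rank. Then UD, UED and realizability by a GUES SLS are equivalent. If $\Psi$ is UED with rate $\beta$, its minimal realizations are GUES with rate $\beta$.
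\end{Theorem}

The next observation takes care of infinite index sets.

\begin{Lemma}\label{lem:basis}
Let $\Psi$ have finite Hankel-rank, and let $\sup_j\|H_j(w)\|<\infty$ for each $w\in L$. Then there are $j_1,\dots,j_r\in J$ and a bounded family of scalars $\alpha_{j,a}$ such that $H_j=\sum_{a=1}^r\alpha_{j,a}H_{j_a}$ on $L$ for all $j$.
\end{Lemma}
\begin{proof}
The restrictions of the $H_j$ to $L$ span a finite-dimensional space. Choose a basis among them. The functionals $F\mapsto F(w)_l$, $w\in L$, $l\le n_y$, span the dual space. So each coordinate is a fixed finite combination of these functionals, and is bounded in $j$.
\end{proof}

\subsection{Constraints and linear hulls}
An \emph{automaton} consists of a finite set $Q$, a set $\Qa\subseteq Q$ of accepting states, and a map $(q,u)\mapsto q\cdot u\in Q$, which extends to words. The sets $\{w\mid q_0\cdot w\in\Qa\}$, $q_0\in Q$, are called \emph{regular}. Products, disjoint unions and the subset construction for nondeterministic automata work as usual, also for infinite $\U$.

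We call $L\subseteq\U^*$ \emph{open} if $L=\{w\mid G(w)\ne0\}$ for a vector-valued map $G$ of finite Hankel-rank. Regular sets are open, since their indicators have realizations on $\R^Q$. The words in which two given letters occur unequally often form an open set that is not regular.

Kronecker products of realizations show that $G_1\otimes G_2$ has finite Hankel-rank if $G_1$ and $G_2$ do. So finite intersections of open sets are open. In particular, for any square matrices $\{M_u\}$, vector $z$ and finite union $D$ of subspaces,
\begin{equation}\label{eq:open}
\{w\mid M_wz\notin D\}\ \text{ is open.}
\end{equation}

The following lemma is a version of the linear hull of \cite{BS}.

\begin{Lemma}\label{lem:hull}
Every nonempty subset $S$ of a finite-dimensional real vector space is covered by finitely many subspaces $W_i$ with the following properties.
\\ \textbf{(a)} There are finite nonempty sets $F_i\subseteq S\cap W_i$ such that $F_i$ spans $W_i$, and so does $F_i\setminus W'$ for every proper subspace $W'$ of $W_i$.
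\\ \textbf{(b)} If $M$ is linear and $MS\subseteq S$, then each $MW_i$ is contained in some $W_{i'}$.
\end{Lemma}
\begin{proof}
We first find a cover in which no $S\cap W_i$ lies in a finite union of proper subspaces of $W_i$. If the span of $S$ does not have this property, then $S$ splits into finitely many nonempty sets with smaller spans. Induction on the dimension of the span gives the cover.

Let $d=\dim W_i$. If $d=0$, take $F_i=\{0\}$. Otherwise pick $2d-1$ points of $S\cap W_i$ in turn, each outside all subspaces spanned by at most $d-1$ earlier points. Any $d$ of them form a basis, and a proper subspace contains at most $d-1$ of them. This gives (a). For (b), the subspaces $W_i\cap M^{-1}W_{i'}$ cover $S\cap W_i$, so one of them equals $W_i$.
\end{proof}

\section{Main result}
A \emph{gauge} is a positive nonincreasing sequence $\phi(t)$, $t\ge0$, tending to zero. We call $\Psi$ \emph{pointwise decaying (PD) on $L$} if there is a gauge $\phi$ such that, for every $j\in J$ and $\uu\in\U^\infty$, some constant $K_{j,\uu}$ satisfies
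\begin{equation}\label{eq:pd}
\|H_j(\uu_{1:t})\|\le K_{j,\uu}\,\phi(t)\quad\text{whenever }\uu_{1:t}\in L.
\end{equation}
If one can take $\phi(t)=\beta^t$ with $\beta\in(0,1)$, we call $\Psi$ \emph{pointwise exponentially decaying (PED) on $L$ with rate $\beta$}. UD is the case of \eqref{eq:pd} in which the constant does not depend on $j$ and $\uu$. If every trajectory decays exponentially or polynomially, each with its own exponent, then $\Psi$ is PD with gauge $1/\log(t+2)$.

A \emph{run with $N$ resets} of matrices $\{\hat A_u\}$ is a map $\xi:\U^*\to\R^{\hat n}$ such that, for each $\uu\in\U^\infty$, the equation
\[
\xi(\uu_{1:t})=\hat A_{\uu[t]}\,\xi(\uu_{1:t-1})
\]
fails for at most $N$ values of $t\ge1$. Runs with $N$ resets of an automaton are defined in the same way. A pair $(\{\hat A_u\},\hat C)$ \emph{realizes $\Psi$ on $L$ with $N$ resets} if each $j\in J$ has such a run $\xi_j$ with $H_j(w)=\hat C\xi_j(w)$ for all $w\in L$. Resets are causal: their times and values depend only on the inputs read so far.

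\begin{Theorem}\label{th:main}
Let $\Psi$ have Hankel-rank $n$, $1\le n<\infty$, and let $L$ be open.
\\ \textbf{(A)} The following are equivalent: $\Psi$ is PD on $L$; $\Psi$ is PED on $L$; for some finite $N$, a GUES pair realizes $\Psi$ on $L$ with $N$ resets.
\\ \textbf{(B)} If $L=\U^*$, one can take $N=2^{n-1}-1$ in (A). For every $n$, some PD family of Hankel-rank $n$ admits no smaller $N$.
\\ \textbf{(C)} The following are equivalent: $\Psi$ is UD on $L$; $\Psi$ is UED on $L$; a GUES SLS realizes $\Psi$ on $L$.
\\ \textbf{(D)} If $\Psi$ is PED (resp.\ UED) on $L$ with rate $\beta$, then the system in (A) and (B) (resp.\ (C)) can be chosen with any rate $\gamma\in(\beta,1)$.
\end{Theorem}

The case $L=\U^*$ of (C) is the equivalence in Theorem \ref{th:old}. We need two lemmas. In the first, the difficulty is that fixed test words attached to a word of $L$ may lead out of $L$. We therefore use redundant sets of test words, enough of which always remain usable.

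\begin{Lemma}\label{lem:reg}
Let $H$ have finite Hankel-rank and be UD on an open set $L$. Then $H$ is UED on a regular set $R\supseteq L$. If $H$ is UED on $L$ with rate $\beta$, then for each $\gamma\in(\beta,1)$ there is such an $R$ on which the rate is $\gamma$.
\end{Lemma}
\begin{proof}
Write $H(w)=CA_wB$ and $L=\{w\mid G(w)\ne0\}$, where $G(w)=C'A'_wB'$. Put $M_u=\mathrm{diag}(A_u,A'_u)$, $\zeta_0=\mathrm{diag}(C,C')$ and $z_0=(B,B')$. Then $\zeta_0M_wz_0=(H(w),G(w))$. We denote the two components of a vector of this size by subscripts $H$ and $G$.

\emph{Reduced transition maps.} Apply Lemma \ref{lem:hull} to $\{M_vz_0\}_{v\in\U^*}$ to get $W_i,F_i$. Apply it to the set of matrices $\{\zeta_0M_v\}_{v\in\U^*}$ to get $Y_k,F'_k$. Fix $i_0,k_0$ with $z_0\in W_{i_0}$ and $\zeta_0\in Y_{k_0}$. By property (b) we can choose indices $i\cdot u$ and $u\cdot k$ with
\[
M_uW_i\subseteq W_{i\cdot u},\qquad Y_kM_u\subseteq Y_{u\cdot k}.
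\]
Let $\epsilon$ act trivially, and set $i\cdot(vw)=(i\cdot v)\cdot w$ and $(vw)\cdot k=v\cdot(w\cdot k)$. The inclusions then hold for words too.

Consider the seminorms $|z|_k=\max_{\zeta\in F'_k}\|(\zeta z)_H\|$. Let $E_{i,k}$ be the quotient of $W_i$ by $\{z\in W_i\mid |z|_k=0\}$, normed by $|\cdot|_k$. Since $F'_{w\cdot k}$ spans $Y_{w\cdot k}\supseteq Y_kM_w$, the equality $|z|_{w\cdot k}=0$ implies $|M_wz|_k=0$. Hence $M_w$ induces a linear map
\[
\Phi(i,w,k):E_{i,w\cdot k}\to E_{i\cdot w,k}.
\]
These maps satisfy
\begin{align}
\Phi(i,vw,k)&=\Phi(i\cdot v,w,k)\,\Phi(i,v,w\cdot k),\label{eq:comp}\\
\|H(w)\|&\le c_1\|\Phi(i_0,w,k_0)\|,\label{eq:out}
\end{align}
with $c_1$ independent of $w$. For \eqref{eq:out}, expand $\zeta_0$ in $F'_{k_0}$ and use $|z_0|_{w\cdot k_0}\le\max_k|z_0|_k$.

\emph{The main estimate.} Call $(i,w,k)$ \emph{live} if $(\zeta M_wz)_G\ne0$ for some $z\in W_i$, $\zeta\in Y_k$. If $w\in L$, then $(i_0,w,k_0)$ is live. If the triple on the left of \eqref{eq:comp} is live, then by the inclusions above so are both triples on the right. With $h$ from \eqref{eq:h}, we claim that for some constant $c_2$,
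\begin{equation}\label{eq:key}
\|\Phi(i,w,k)\|\le c_2h(|w|)\quad\text{for all live }(i,w,k).
\end{equation}
For a live triple, the subspace
\[
W'=\{z\in W_i\mid(\zeta M_wz)_G=0\text{ for all }\zeta\in Y_k\}
\]
of $W_i$ is proper. Let $f\in F_i\setminus W'$. Then $Y'=\{\zeta\in Y_k\mid(\zeta M_wf)_G=0\}$ is a proper subspace of $Y_k$. Let $\zeta\in F'_k\setminus Y'$, and write $f=M_vz_0$, $\zeta=\zeta_0M_{v'}$. We have
\[
\zeta M_wf=(H(vwv'),G(vwv')),\qquad G(vwv')\ne0.
\]
So $vwv'\in L$ and $\|(\zeta M_wf)_H\|\le h(|w|)$. These $\zeta$ span $Y_k$, hence $|M_wf|_k\le c\,h(|w|)$, where $c$ depends only on $k$ and the subset $F'_k\setminus Y'$. The classes of the $f\in F_i\setminus W'$ span $E_{i,w\cdot k}$. So each unit vector of this space is a combination of them, with coefficients bounded in terms of $i$, $w\cdot k$ and the subset $F_i\setminus W'$. There are finitely many indices and subsets, and \eqref{eq:key} follows.

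\emph{The regular set.} Choose $T\ge1$ and $\gamma\in(0,1)$ with $c_2h(T)<\gamma^T$. If $h(t)\le K\beta^t$, every $\gamma\in(\beta,1)$ is possible. Put $\kappa=\max\{1,c_2h(0)\}$ and choose $\eta>0$ with
\begin{equation}\label{eq:eta}
c_2h(T)+T\kappa^{T-1}\eta\le\gamma^T.
\end{equation}
Call a live triple $(i,u,k)$ with $u\in\U$ an \emph{edge}. By \eqref{eq:key}, the map of an edge has norm at most $\kappa$. We can therefore divide the edges into finitely many classes such that edges in one class share the indices $i$, $u\cdot k$, $i\cdot u$, $k$, and their maps differ by at most $\eta$ in norm.

Formula \eqref{eq:comp} splits any triple $(i,w,k)$ into $|w|$ one-letter triples. If all of them are edges, call the sequence of their classes the \emph{type} of $(i,w,k)$. By \eqref{eq:key}, \eqref{eq:eta} and telescoping, a triple of length $T$ with the same type as a live triple has $\|\Phi\|\le\gamma^T$.

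Let $R$ consist of the words $w$ such that $(i_0,w,k_0)$ has a type and, when this type is cut from the left into blocks of length $T$, each complete block is the type of a live triple. Factors of live triples are live, so $L\subseteq R$. By \eqref{eq:comp} and \eqref{eq:out},
\[
\|H(w)\|\le c_1\kappa^T\gamma^{|w|-T}\quad\text{for }w\in R.
\]

Finally, $R$ is accepted by a nondeterministic automaton with the finitely many states $(i,k,m)$, where $m$ is a list of fewer than $T$ classes. It starts with $i=i_0$, any $k$ and the empty list. On the letter $u$ it may move from $(i,u\cdot k,m)$ to $(i\cdot u,k,m')$ if $(i,u,k)$ is an edge. Here $m'$ is $m$ followed by the class of that edge. A list that reaches length $T$ must be the type of a live triple, and is then erased. The states with $k=k_0$ accept. Thus $R$ is regular.
\end{proof}

\begin{Lemma}\label{lem:hump}
Let $H$ be PD on $L$ with gauge $\phi$, and let $P\subseteq\U^*$ contain $\epsilon$. Then there are $v\in P$ and $K$ such that $\|H(vw)\|\le K\phi(|w|)$ whenever $vw\in P\cap L$.
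\end{Lemma}
\begin{proof}
Suppose not, and let $v_0=\epsilon$. Given $v_k\in P$, there is a nonempty $w$ such that $v_{k+1}=v_kw$ lies in $P\cap L$ and
\[
\|H(v_{k+1})\|>k\phi(|w|)\ge k\phi(|v_{k+1}|).
\]
The infinite sequence with prefixes $v_k$ violates \eqref{eq:pd}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
A GUES SLS realization on $L$ gives UED on $L$, and hence UD on $L$. A run of a GUES pair decays at the rate of the pair after its last reset. So a GUES realization with resets gives PED on $L$, and hence PD on $L$. The converses are proved in steps (I)--(V). To obtain (D), fix $\gamma\in(\beta,1)$, take $\phi(t)=\beta^t$, and read ``UED'' and ``GUES'' in these steps as having rate $\gamma$. Lemma \ref{lem:reg} permits this at each use.

\textbf{(I) UD on $L$ $\implies$ GUES realization on $L$.}
Take $j_a$ and $\alpha_{j,a}$ from Lemma \ref{lem:basis}. Apply Lemma \ref{lem:reg} to each $H_{j_a}$, and let $R\supseteq L$ be the intersection of the resulting regular sets. The family $\{1_R\sum_a\alpha_{j,a}H_{j_a}\}_{j\in J}$ has finite Hankel-rank, is UED, and agrees with $\Psi$ on $L$. Its minimal realizations are GUES by Theorem \ref{th:old}.

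For the other steps, fix a minimal realization \eqref{eq:sls} of $\Psi$, write $L=\{w\mid C'A'_wB'\ne0\}$, and put $M_u=\mathrm{diag}(A_u,A'_u)$. For a joint state $z=(x,x')$ let
\[
H_z(w)=CA_wx,\qquad L_z=\{w\mid C'A'_wx'\ne0\}.
\]
The point $z_j=(B_j,B')$ gives $H_j$ and $L$. For a state $q$ of an automaton and $x\in\R^n$, let
\[
H_{q,x}(w)=1_{\Qa}(q\cdot w)\,CA_wx.
\]
Note that $u\circ H_{q,x}=H_{q\cdot u,A_ux}$. The automaton \emph{tracks} $z=(x,x')$ with $N$ resets if it has a run $q(\cdot)$ with $N$ resets such that
\begin{itemize}
\item[(T1)] $q(w)\in\Qa$ for all $w\in L_z$;
\item[(T2)] $H_{q(w),A_wx}$ is UED for each $w\in\U^*$.
\end{itemize}
A set of joint states is \emph{$N$-tame} if one automaton tracks each of its points with $N$ resets. It is \emph{tame} if it is $N$-tame for some $N$. Disjoint unions of automata show that finite unions of tame sets are tame.

\textbf{(II) $\{z_j\}_{j\in J}$ is $N$-tame $\implies$ a GUES pair realizes $\Psi$ on $L$ with $N$ resets.}
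For the tracking automaton, let $\mathcal X$ be the span of those maps $H_{q,x}$ that are UED. This space is shift-invariant and has dimension at most $n|Q|$. So its elements are UED with a common rate $\gamma$. Define $\hat A_uF=u\circ F$ and $\hat CF=F(\epsilon)$ for $F\in\mathcal X$. In the norm $\sup_w\gamma^{-|w|}\|F(w)\|$, each $\hat A_u$ has norm at most $\gamma$. Hence the pair is GUES.

If $q_j(\cdot)$ tracks $z_j$, then
\begin{equation}\label{eq:xi}
\xi_j(w)=H_{q_j(w),A_wB_j}
\end{equation}
lies in $\mathcal X$ by (T2). This run is reset only when $q_j$ is. By (T1), $\hat C\xi_j=H_j$ on $L$.

\textbf{(III) Let $D$ be an $N$-tame finite union of subspaces. If $z\notin D$ and $H_z$ is PD on $L_z$, then some point $\bar z=M_vz\notin D$ is $(N+1)$-tame.}
Apply Lemma \ref{lem:hump} with $P=\{v\mid M_vz\notin D\}$. It gives a point $\bar z=M_vz\notin D$ such that
\begin{equation}\label{eq:bar}
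\|H_{\bar z}(w)\|\le K\phi(|w|)\ \text{ on }\bar L=\{w\in L_{\bar z}\mid M_w\bar z\notin D\}.
\end{equation}
The set $\bar L$ is open by \eqref{eq:open}. By Lemma \ref{lem:reg}, $H_{\bar z}$ is UED on a regular set $R\supseteq\bar L$. Form the disjoint union of an automaton for $R$, with initial state $q_0$, and the automaton for $D$.

If no prefix of $w$, including $w$ itself, takes $\bar z$ into $D$, put $q(w)=q_0\cdot w$. For these words (T1) holds because $\bar L\subseteq R$. Condition (T2) holds because the map in question is a shift of $1_RH_{\bar z}$.

Otherwise write $w=w_1w_2$, where $w_1$ is the shortest prefix with $M_{w_1}\bar z\in D$. Let $q(w)$ be the value at $w_2$ of the run that tracks $M_{w_1}\bar z$. Then (T1) and (T2) are inherited from that run. Along any input there is at most one reset on entering $D$, and at most $N$ afterwards.

\textbf{(IV) PD on $L$ $\implies$ $\{z_j\}_{j\in J}$ is tame.}
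Let $S$ be the set of all tame points. It contains $0$. Take $W_i,F_i$ from Lemma \ref{lem:hull} for $S$. We show that each $W_i$ is tame.

Choose a tracking automaton and a run $q_f$ for every $f=(x_f,x'_f)\in F_i$. Form the product automaton. Let a tuple accept if the points $f$ whose components accept span $W_i$. The run $q=(q_f)_{f\in F_i}$ has boundedly many resets. We check that it tracks every $z=(x,x')\in W_i$.

If $w\in L_z$, then $W'=\{\tilde z\in W_i\mid w\notin L_{\tilde z}\}$ is a proper subspace of $W_i$. So $F_i\setminus W'$ spans $W_i$, and $q_f(w)$ accepts for each $f$ in this set. This is (T1).

Whenever $q(w)\cdot w'$ accepts, $z$ is a combination of the points $f$ for which $q_f(w)\cdot w'$ accepts. Fix one such combination for each spanning subset of $F_i$, and let $c_z$ bound all their coefficients. Then for all $w,w'$,
\[
\|H_{q(w),A_wx}(w')\|\le c_z\sum_{f\in F_i}\|H_{q_f(w),A_wx_f}(w')\|.
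\]
This gives (T2).

Thus $D=\bigcup_iW_i$ is tame and contains all tame points. If some $z_j$ were outside $D$, step (III) would give a tame point outside $D$. Hence $\{z_j\}_{j\in J}\subseteq D$.

\textbf{(V) $L=\U^*$ and PD $\implies$ $N=2^{n-1}-1$ suffices.}
Here we omit the component $x'$ and set $L_x=\U^*$ for all $x\in\R^n$. Steps (II) and (III) are unaffected. The reachable states span $\R^n$, and their responses are PD with gauge $\phi$ because $\phi$ is nonincreasing. So every proper subspace misses a state with PD response.

We construct $(2^{d-1}-1)$-tame subspaces $V_d$ of dimension $d=1,\dots,n$. For $D=\{0\}$, \eqref{eq:bar} gives $\bar x\ne0$ whose response is at most $K\phi(|w|)$ when $A_w\bar x\ne0$. On all other words the response vanishes. So it is UD, and hence UED by Lemma \ref{lem:reg}. The automaton with one state, which accepts, shows that $V_1=\R\bar x$ is $0$-tame.

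Let $V_d$ be $N$-tame with $d<n$. Step (III) gives an $(N+1)$-tame point $\bar x\notin V_d$. Take the product of the two automata, accepting when both components accept. For $x\in V_d$ and $\alpha\in\R$, the pair of runs for $x$ and $\bar x$ tracks $x+\alpha\bar x$. Indeed, both runs always accept, and (T2) follows from the triangle inequality. So $V_{d+1}=V_d+\R\bar x$ is $(2N+1)$-tame. This completes the induction, and $V_n=\R^n$.

Statement \textbf{(A)} follows from \textbf{(II)} and \textbf{(IV)}, and \textbf{(C)} from \textbf{(I)}. Statement \textbf{(B)} follows from \textbf{(II)}, \textbf{(V)} and Example \ref{ex:counter}, optimality being trivial for $n=1$.
\end{proof}

\begin{Remark}[Bounded families]
Let $\Psi$ be PD with Hankel-rank $n$ and $\sup_{j,w}\|H_j(w)\|<\infty$. By observability, the states $A_wB_j$ of a minimal realization are bounded, and so are the states \eqref{eq:xi}. Hence every trajectory satisfies $\|y(t)\|\le K\gamma^{t-\tau(t)}$, with $K$ and $\gamma<1$ independent of $j$ and the input. Here $\tau(t)$ is the last reset time up to $t$, or $0$ if there is none. It takes at most $2^{n-1}$ values along each trajectory.
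\end{Remark}

The next four examples show the limits of Theorem \ref{th:main}.

\begin{Example}[The number of resets]\label{ex:counter}
Let $n=m+1\ge2$, $\U=\{0,\dots,m\}$, $x=(x_0,\dots,x_m)$, $Cx=x_0$ and $B=(0,1,\dots,1)$. For $u\in\U$ define
\[
(A_ux)_i=\begin{cases}x_u,&i<u,\\0,&i=u,\\x_i,&i>u.\end{cases}
\]
Reachable states have entries $0$ and $1$. The number $\nu=\sum_{i\ge1}2^{i-1}x_i$ starts at $2^m-1$ and never increases. It strictly decreases at each step that produces a nonzero output. So every output trajectory is eventually zero, and the response $H$ is PD.

Let a GUES pair and a run $\xi$ reproduce $H$. Suppose $\nu>0$ after the word $v$, and let $u\ge1$ be the least index with $x_u=1$. For every $T$, the word $0^Tu$ lowers $\nu$ by exactly one, and $H(v0^Tu)=1$. But $\hat C\hat A_{0^Tu}\xi(v)\to0$ as $T\to\infty$. So for large $T$ a reset occurs while $0^Tu$ is read. Repeating this gives an input with at least $2^{n-1}-1$ resets. The Hankel-rank is at most $n$, and by step (V) it cannot be smaller.
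\end{Example}

\begin{Example}[A gauge is needed]\label{ex:slow}
Let $\U$ be $\{0,1\}$ or $[0,1]$, and
\[
A_u=\begin{bmatrix}1-u/2&0\\u&1/2\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix}.
\]
All states are nonnegative, and telescoping gives $\sum_tu(t)x_1(t)\le2$. Hence $\sum_ty(t)\le4$, and $y(t)\to0$ along every input. For a binary input, the output just after the $k$th letter $1$ is at least $2^{1-k}$. Placing these letters late enough violates any given gauge. So convergence of all trajectories to zero does not imply PD.
\end{Example}

\begin{Example}[Openness cannot be dropped]
Let $\U=\{1,2\}$, and let $a(w)$ and $b(w)$ count the two letters in $w$. The set $L=\{w\mid a(w)=b(w)^2\}$ is the complement of an open set. The rank-one map $H(w)=2^{-b(w)}$ is UD on $L$. It is not even PED on $L$: the sequence $1\,2\,1^3\,2\,1^5\,2\cdots$ has a prefix of length $b^2+b$ in $L$ with output $2^{-b}$, for every $b$.
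\end{Example}

\begin{Example}[In (D), $\gamma=\beta$ can fail]
Let $\U=\{1,2,3\}$ and $f(a,b)=1+4^{-a-b}(1-(a-b)^2)$. For $w=1^{a_1}2^{b_1}3\cdots1^{a_k}2^{b_k}3$ put
\[
G(w)=\prod_i(a_i-b_i),\qquad H(w)=\beta^{|w|}\prod_if(a_i,b_i),
\]
and let both maps vanish on other words. They are Kleene stars of rational series, so they have finite Hankel-rank \cite{BR}. Since $0\le f(a,b)\le1$ for $a\ne b$, the map $H$ is UED with rate $\beta$ on $L=\{w\mid G(w)\ne0\}$.

Let $\hat H$ be the response of an SLS that realizes $H$ on $L$, and let $\hat H-H$ have a realization of dimension $d$. As a function of one exponent $a_i$, the difference has the form $cM^{a_i}z$ with $M\in\R^{d\times d}$. If it vanishes for all large $a_i$, it vanishes for all $a_i\ge d$, as one sees by splitting $M$ into invertible and nilpotent parts. Induction on the number of indices with $a_i=b_i=d$ gives $\hat H=H$ on the words $w=(1^d2^d3)^k$. There $\beta^{-|w|}H(w)=(1+16^{-d})^k$ is unbounded. So the SLS is not GUES with rate $\beta$.
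\end{Example}

For two classes of systems, both the resets and the loss of rate disappear.

\begin{Theorem}\label{th:min}
Let $\Psi$ be realized by an SLS with bounded $B$ such that either
\\ \textbf{(i)} all $A_u$ are invertible, or
\\ \textbf{(ii)} $\U\subseteq\R^m$ is bounded and convex, and $u\mapsto A_u$ is polynomial.
\\ Then $\Psi$ is PD iff its minimal SLS realizations are GUES. It is PED with rate $\beta$ iff they are GUES with the same rate $\beta$.
\end{Theorem}
\begin{proof}
By Theorems \ref{th:main}(A) and \ref{th:old}, it suffices to show that PED with rate $\beta$ implies UED with rate $\beta$. Restrict the SLS to the span $X$ of its reachable states. This preserves (i) and (ii). For every $x\in X$, the map $w\mapsto CA_wx$ is then PED with rate $\beta$.

Let $V$ be the invariant subspace of those $x\in X$ for which this map is UED with rate $\beta$. Expanding in a basis of $V$ gives a constant $c$ with
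\begin{equation}\label{eq:V}
\|CA_wx\|\le c\beta^{|w|}\|x\|\quad\text{for }x\in V,\ w\in\U^*.
\end{equation}
As $B$ is bounded, it remains to show that $V=X$. Otherwise Lemma \ref{lem:hump} gives $x\notin V$ and $K$ with
\begin{equation}\label{eq:live}
\|CA_wx\|\le K\beta^{|w|}\quad\text{whenever }A_wx\notin V.
\end{equation}

In case (i), $A_wV=V$, so $A_wx\notin V$ for all $w$. Then \eqref{eq:live} gives $x\in V$, a contradiction.

In case (ii), suppose first that for some $t$ the set $\{A_wx\mid w\in\U^t\}$ lies in $V$. The states $A_wx$ with $|w|\le t$ are bounded, so \eqref{eq:V} gives $x\in V$, a contradiction. Hence for every $t$ there is $w'\in\U^t$ with $A_{w'}x\notin V$. Let $w\in\U^t$. Along the segment from $w$ to $w'$ in the convex set $\U^t$, the state modulo $V$ is a nonzero polynomial. So the bound in \eqref{eq:live} holds for all but finitely many values of the segment parameter. By continuity it holds at $w$. Again $x\in V$, a contradiction.
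\end{proof}

Example \ref{ex:slow} with $\U=[0,1]$ satisfies both (i) and (ii), so a gauge is needed here too.

\section{Special cases}
We transfer the results to the other system classes of \cite{PORD}, for unconstrained inputs.

\subsection{State-affine systems}
Let $H:\U^*\to\R^{n_y}$ be the response from $x_0$ of an SAS
\[
x(t+1)=A_{u(t)}x(t)+b_{u(t)},\qquad y(t)=Cx(t)+d.
\]
The associated SLS has the same $A_u$ and $C$, and initial states $A_ux_0+b_u-x_0$, $u\in\U$. It realizes the family $\Psi_H$ of maps $H_u(w)=H(uw)-H(w)$. The SAS is called GUES if this SLS is. By \cite[Sec.~IV-A]{PORD}, if $\Psi_H$ is UED with rate $\beta$, then the minimal SAS realizations of $H$ are GUES with rate $\beta$.

We call $H$ \emph{pointwise forgetting (PF) with gauge $\phi$} if for every $v\in\U^*$ and $\uu\in\U^\infty$,
\[
\|H(v\,\uu_{1:t})-H(\uu_{1:t})\|=O(\phi(t)).
\]

\begin{Corollary}
Let $H$ be realized by an SAS.
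\\ \textbf{(A)} If $H$ is PF with some gauge, then it is PF with gauge $\beta^t$ for some $\beta\in(0,1)$.
\\ \textbf{(B)} Suppose that $\U$ is finite and all $A_u$ are invertible, or that $\U\subseteq\R^m$ is bounded and convex and $A_u,b_u$ are polynomial in $u$. If $H$ is PF with gauge $\beta^t$, then its minimal SAS realizations are GUES with rate $\beta$.
\end{Corollary}
\begin{proof}
We have
\[
H(vw)-H(w)=\sum_{s=1}^{|v|}H_{v[s]}(v[s+1]\cdots v[|v|]\,w).
\]
Hence $H$ is PF with gauge $\phi$ iff $\Psi_H$ is PD with gauge $\phi$. Theorem \ref{th:main} gives (A). In (B) the initial states of the associated SLS are bounded, so $\Psi_H$ is UED with rate $\beta$ by Theorem \ref{th:min}.
\end{proof}

Part (B) covers bilinear systems with inputs in a box.

\subsection{LPV-SSA/LSS}
Consider the system
\begin{align*}
x(t+1)&=A(p(t))x(t)+B(p(t))v(t),\quad x(0)=0,\\
y(t)&=C(p(t))x(t),
\end{align*}
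whose matrices are affine in $p\in\mathbb P$. The set $\mathbb P$ lies in the standard simplex $\Delta$ and contains its vertices. For an LSS it consists of the vertices. The impulse response along $\underline p\in\mathbb P^\infty$ is
\[
g(\underline p_{1:t})=C(\underline p[t])A(\underline p[t-1])\cdots A(\underline p[2])B(\underline p[1])
\]
for $t\ge2$, and zero for $t\le1$. The system is GUES with rate $\beta$ if the matrices $\{A(p)\}_{p\in\mathbb P}$ are. By \cite[Sec.~IV-B]{PORD}, if the columns of $g$ are UED with rate $\beta$, then all minimal LPV-SSA/LSS realizations of the same input-output map are GUES with rate $\beta$.

\begin{Corollary}
Let $\phi$ be a gauge, and suppose that $\|g(\underline p_{1:t})\|=O(\phi(t))$ for each $\underline p\in\mathbb P^\infty$.
\\ \textbf{(A)} There is $\beta\in(0,1)$ such that $\|g(\underline p_{1:t})\|=O(\beta^t)$ for each $\underline p\in\mathbb P^\infty$.
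\\ \textbf{(B)} If $\mathbb P=\Delta$, then for every such $\beta$ the minimal LPV-SSA realizations are GUES with rate $\beta$.
\end{Corollary}
\begin{proof}
The columns of $g$ are realized by the SLS over $\U=\mathbb P$ with transitions
\[
(v,x,y)\mapsto(0,\ A(p)x+B(p)v,\ C(p)x),
\]
output $y$, and initial states $(e_l,0,0)$, where the $e_l$ are the standard unit vectors. Its matrices are affine in $p$. Theorem \ref{th:main} gives (A). If $\mathbb P=\Delta$, case (ii) of Theorem \ref{th:min} shows that the columns are UED with rate $\beta$, which gives (B).
\end{proof}

Part (B) does not extend to LSSs. Take the scalar system whose two modes $(A,B,C)$ are $(1,0,0)$ and $(0,1,1)$. It is minimal and not GUES, yet each of its impulse responses has at most one nonzero value.

\section{Conclusions}
For finite Hankel-rank, any decay rate that holds trajectory by trajectory improves to a common exponential rate. The corresponding realizations are GUES systems with boundedly many resets, and uniform decay is the case without resets and with bounded initial states. This holds on every open constraint. Without constraints, the optimal bound on the resets is $2^{n-1}-1$. We have not determined the optimal bound under constraints, nor the smallest dimension of the stable realization.

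\end{document}
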